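# An attenuation theorem and sharp bounds for Cox regression with non-differential errors in exposure, event time and event status

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI pipeline that extracts survival outcomes from clinical notes can miss events, invent them and misdate them. We study how such errors, together with errors in the exposure, affect a Cox analysis by a researcher who holds no validation records. Our main result is a data-processing inequality for the partial likelihood. Consider a single exposure, and suppose that the end of follow-up and the outcome error mechanism are independent of it. Then no pattern of errors in event times and event indicators can push the limiting Cox coefficient beyond the true one in the direction of the effect. The inequality extends to a misclassified binary exposure and, after linear calibration with an independent residual, to a continuous one. It covers stratified and weighted analyses and multivariable models with jointly Gaussian true and extracted covariates, but fails for general regression adjustment. For order-preserving errors, we then find the exact range of true coefficients compatible with the naive limit, the exposure error distribution and a lower bound on outcome sensitivity plus specificity. This result needs a binary exposure or an observable limit on the effect size. Counterexamples show where the guarantees stop.

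## 1 Introduction

Commercial research databases increasingly contain variables that a language model has read from clinical text. The vendor checks a sample against manual abstraction, and the researcher sees only the extracted values and a short accuracy report. Sondhi (2026) showed how to use such a report in Cox regression: multiplying the naive estimate by the inverse transpose of a calibration slope matrix removes the leading bias from covariate error.

That correction takes event times and event indicators to be exact. For endpoints such as progression or recurrence, they are extracted too. Sondhi (2026) leaves outcome error, alone or together with covariate error, as an open problem. It is harder because a wrong outcome moves a patient between risk sets and so changes the comparisons made for everyone else.

A common response is that non-differential error biases estimates toward the null. For a hazard ratio this is not obvious. Non-differential error can raise the hazard ratio above its true value over a whole interval of time (Section 4.3), and it also changes the weights with which the partial likelihood averages over time. We ask:

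> *With no model for the errors in event times and event indicators, what does the naive Cox coefficient guarantee about the true one, and what does a vendor's accuracy report add?*

We give three answers.

First, the naive coefficient cannot overshoot (Theorem 1). This holds for one exposure with any distribution having exponential moments, provided that follow-up and the outcome error mechanism are independent of the extracted exposure. Outcome errors may depend in any way on the true event time, the length of the record and latent features of the patient. Exposure error enters through a single calibration constant. It follows that the one-sided confidence limit from ordinary Cox software, divided by that constant, remains asymptotically valid.

Second, the principle does not depend on proportional hazards (Theorem 2). Assume a monotone likelihood ratio and independent censoring, and suppose the extracted and true marginal survival curves agree. Then the Cox coefficient for extracted outcomes is at most the one for gold-standard outcomes.

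Third, sensitivity and specificity bound the effect from the other side (Theorem 3). For order-preserving errors, and an exposure that is binary or has a moderate naive effect, we obtain the exact interval of compatible true coefficients under joint error in exposure, time and status. For a small naive limit $\beta^*>0$, the interval is
$$
\left[\frac{\beta^*}{B},\ \frac{\beta^*}{\kappa B}\right]
$$
up to terms of order $\beta^{*2}$. Here $B$ is the calibration slope and $\kappa$ is a lower bound on outcome sensitivity plus specificity minus one. Sondhi's correction is the left endpoint.

Section 2 discusses earlier work. Section 3 states the results, Section 4 gives examples that mark their limits, and Section 5 concludes. Proofs are in Appendices A–C.

### Generalizable Insights about Machine Learning in the Context of Healthcare

Under the assumptions of Section 3, the results separate two uses of extracted outcomes.

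1. A claim that an effect is at least a given size needs no numerical report of outcome accuracy.
2. A claim that an effect is at most a given size, as in a safety or non-inferiority study, does need one. Severe attenuation can leave no trace in the delivered data.
3. The choice of analysis matters. Stratification and balancing weights preserve the guarantee, whereas regression adjustment and landmark analysis can break it.

## 2 Related Work

**Direction of bias.** Attenuation by non-differential misclassification in a two-by-two table goes back to Bross (1954). It can fail for exposures with several levels (Dosemeci et al., 1990). In the Cox model, attenuation from an omitted independent covariate was studied by Gail et al. (1984), Struthers and Kalbfleisch (1986), and Bretagnolle and Huber-Carol (1988). Li and Ryan (2004) obtained attenuation under independent covariate errors and gave counterexamples without independence. These are the closest predecessors of Theorem 1. They perturb the covariates and leave the outcome intact. We know of no earlier result covering arbitrary non-differential errors in time and status.

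**Error-prone survival outcomes.** Korn et al. (2010) and Oh et al. (2018) examined particular models of timing error. Meier et al. (2003) and Boe et al. (2021) treated discrete-time outcomes from tests with known error rates. Raking (Oh et al., 2021) and recent augmented estimators (Hait, 2026; Xie et al., 2026) use individual validated records. Abrevaya and Hausman (1999) recovered coefficients up to scale from mismeasured durations, under a monotonicity condition like the one we use. Our results concern the scale. Akhmedov (2026) studied the different problem of a covariate contaminated by follow-up time, and defined the naive limit from the observed-data score as we do.

**Comparison of experiments.** Processing an outcome cannot improve any decision problem (Blackwell, 1953), and Lehmann (1988) developed the corresponding order for monotone problems. Neither result orders the limits of a misspecified estimator. We borrow their viewpoint and the single-crossing arguments of Karlin (1968). The new step is to bound the Cox score by a linear functional for which proportional hazards is the exact maximizer.

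## 3 Bounding Cox Model Bias from Extraction Error

### 3.1 Setup and Notation

Let $X$ be a scalar exposure and $W$ its extracted value. Let $T$ and $T^*$, both in $(0,\infty]$, be the true and extracted event times, and let $C\le\tau<\infty$ be the end of follow-up. The researcher has independent copies of
$$
W,\qquad Y^*=\min(T^*,C),\qquad \Delta^*=\mathbf 1(T^*\le C).
$$
A missed event has $T\le C<T^*$, and a false event has $T^*\le C<T$.

Throughout, $W$ is nondegenerate with all exponential moments finite, $P(\Delta^*=1)>0$, and $P(Y^*=\tau)>0$. With Breslow's treatment of ties, the population score of the naive analysis is
$$
U^*(b)=E\left[\Delta^*\left\{W-\frac{s_1(b,Y^*)}{s_0(b,Y^*)}\right\}\right],\qquad s_k(b,t)=E\left[W^ke^{bW}\mathbf 1(Y^*\ge t)\right].
$$
Under either set of assumptions below, $U^*$ is strictly decreasing and has a unique zero $\beta^*$, which is the limit of the naive estimator $\hat\beta^*$ (Appendix A). We state results for nonnegative effects. Changing the signs of $X$ and $W$ gives the protective case.

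**Working assumptions.** Let $\xi$ collect the other influences on a record, such as prognostic factors, site, note quality and the extractor's random choices.

- **(A1)** *Bounded true effect.* Given $(X,W,\xi)$, the time $T$ has a locally integrable hazard $\lambda(t\mid X,\xi)$. For some $\beta\ge0$ and all $x<x'$,
$$
\lambda(t\mid x,\xi)\le\lambda(t\mid x',\xi)\le e^{\beta(x'-x)}\lambda(t\mid x,\xi).
$$
- **(A2)** *Non-differential outcome error and follow-up.* $T^*=\Phi(T,\xi)$ for a measurable $\Phi$, the time $C$ is a function of $\xi$, and $\xi$ is independent of $W$.
- **(A3)** *Exposure calibration.* For some $L>0$, every conditional quantile of $X$ given $(W=w,\xi)$ is nondecreasing and $L$-Lipschitz in $w$.

The Cox model $\lambda_0(t,\xi)e^{\beta x}$ satisfies (A1). So does a model whose coefficient varies within $[0,\beta]$ over time and across patients. Assumption (A3) holds in three standard cases:

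- There is no exposure error. Here $L=1$.
- $X$ and $W$ take values in $\{0,1\}$, and $P(X=1\mid W,\xi)$ is nondecreasing in $W$. Here $L=1$.
- $X=a+BW+\varepsilon$ with $B>0$ and $(\varepsilon,\xi)$ independent of $W$. Here $L=B$, the calibration slope.

We call the outcome error *order-preserving* if $\Phi(t,\xi)$ is nondecreasing in $t$. Any mechanism under which later true events give stochastically later extracted events can be written this way.

### 3.2 Bias from Joint Extraction Error

**Theorem 1 (Data-processing inequality for the Cox coefficient).** *Under (A1)–(A3):*

*(a) $\beta^*\le L\beta$.*

*(b) If the outcome error is order-preserving, then $\beta^*\ge0$.*

*(c) If $\beta>0$, equality holds in (a) if and only if there is a continuous nonrandom cumulative hazard $H$ such that, almost surely,*
$$
P(T^*>t\mid W,\xi)=\exp\{-H(t)e^{L\beta W}\}\quad\text{for all }t\le C.
$$

The theorem involves no expansion in the size of the errors or of the effect. Since $\Phi$ may depend on $C$, censoring may even be informative for the extracted time. Part (c) says that attenuation is strict unless the extracted data follow a Cox model with coefficient $L\beta$ and the same baseline hazard for every patient.

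**Corollary 1 (Ordinary confidence limits).** *Assume (A1)–(A3) with $\beta>0$. Let $\hat\sigma$ be the model-based standard error of the naive fit, and let $z_\alpha$ be the upper $\alpha$ normal quantile, with $\alpha\le1/2$. Then*
$$
\liminf_{n\to\infty}P\left\{\beta\ge(\hat\beta^*-z_\alpha\hat\sigma)/L\right\}\ge1-\alpha .
$$

Most analyses also adjust for other variables.

**Corollary 2 (Adjusted analyses).**

*(a) Let $Z$ be an observed component of $\xi$. Assume (A1)–(A3), but with $\xi$ and $W$ independent only conditionally on $Z$. The limit of the Cox fit is at most $L\beta$ if the fit is stratified on a finite-valued $Z$, or if it uses weights $\omega(W,Z)$ that make $W$ and $Z$ independent. The standing regularity conditions are required within strata or under the weighted law, respectively.*

*(b) Let $\mathbf X=\mathbf a+\mathbf B\mathbf W+\boldsymbol\varepsilon$ be a covariate vector, with $\mathbf B$ and $\operatorname{Var}(\mathbf W)$ nonsingular and $\boldsymbol\varepsilon$ a component of $\xi$. Assume (A2) for $\mathbf W$. Let the hazard given $(\mathbf W,\xi)$ be $\lambda_0(t,\xi)\exp(\boldsymbol\beta^\top\mathbf X)$ with $\boldsymbol\beta\ne\mathbf 0$, and put $\boldsymbol\gamma=\mathbf B^\top\boldsymbol\beta$. Then the vector score satisfies $\boldsymbol\gamma^\top\mathbf U^*(\boldsymbol\gamma)\le0$. If also $E[\mathbf W\mid\boldsymbol\gamma^\top\mathbf W]$ is affine, then*
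$$
(\mathbf B^\top)^{-1}\boldsymbol\beta^*=c\,\boldsymbol\beta\quad\text{for some }c\le1,
$$
*and $c\ge0$ when the outcome error is order-preserving.*

In (a), errors and follow-up may depend freely on $Z$. Part (b) covers jointly Gaussian true and extracted covariates, for which Sondhi's linear calibration assumption is exact. In that case the residual left by Sondhi's correction and the whole effect of outcome error reduce to one common factor.

Study 1 of that paper includes binary covariates and is not covered exactly, but it shows the same pattern. Its reported biases correspond to factors of 0.95, 0.95, 0.97 and 0.97 on the four corrected coefficients.

### 3.3 Bounds from Vendor-Reported Accuracy

We now replace (A1)–(A3) with the following assumptions.

- **(B1)** *Monotone likelihood ratio.* $W$ is bounded. Given $W=w$, the time $T$ has a positive density $f(s\mid w)$ on $(0,\infty)$ that is bounded in $w$ for each $s$. For $w<w'$, the ratio $f(s\mid w')/f(s\mid w)$ is nonincreasing in $s$.
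- **(B2)** *Non-differential error and independent censoring.* $T^*$ is independent of $W$ given $T$, and $C$ is independent of $(W,T,T^*)$. The curve $\bar S(t)=P(T^*>t)$ is continuous.

The ordering in (B1) holds for proportional hazards, proportional odds and log-normal regression. Under (B2), order-preserving means that $P(T^*>t\mid T=s)$ is nondecreasing in $s$.

**Vendor computation of $\kappa$.** For $t\le\tau$, define $t'$ by $P(T>t')=\bar S(t)$. If the true and extracted survival curves agree, then $t'=t$. When $\bar S(t)<1$, put
$$
J(t)=P(T^*\le t\mid T\le t')+P(T^*>t\mid T>t')-1 .
$$
This is sensitivity plus specificity minus one for event status at a landmark. The vendor reports a function $\kappa$ with $0\le\kappa(t)\le J(t)$, which may be a single constant. Computing it requires no covariates.

**A family of scores.** Let $F=1-\bar S$ and $G(t)=P(C\ge t)$. For functions $q_t(w)\in[0,1]$ with $Eq_t(W)=\bar S(t)$, define
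$$
\bar w(b;q_t)=\frac{E[We^{bW}q_t(W)]}{E[e^{bW}q_t(W)]},\qquad
U(b;q)=E\big[W\{1-q_C(W)\}\big]-\int_0^\tau \bar w(b;q_t)\,G(t)\,dF(t). \tag{1}
$$
Under (B2), $U^*(b)=U(b;q^*)$ with $q_t^*(w)=P(T^*>t\mid W=w)$. We compare $q^*$ with
$$
q^1_t(w)=P(T>t'\mid W=w),\qquad q_t^\kappa(w)=\kappa(t)q^1_t(w)+\{1-\kappa(t)\}\bar S(t). \tag{2}
$$
For constant $\kappa$, the family $q^\kappa$ describes data in which a fraction $1-\kappa$ of outcomes have been shuffled at random among patients.

The lower bound uses a range condition on $b\ge0$:

- **(R)** Either $W$ is binary, or $b\{E[We^{bW}]/E[e^{bW}]-\operatorname{ess\,inf}W\}\le1$.

The researcher can check (R) from the delivered data.

**Theorem 2 (Comparison without proportional hazards).** *Assume (B1) and (B2).*

*(a) $U^*(b)\le U(b;q^1)$ for every $b\ge0$. In particular, if the true and extracted survival curves agree on $[0,\tau]$, then $\beta^*$ is at most the limit of the Cox fit of the true outcomes on $W$.*

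*(b) If the error is order-preserving, then $\beta^*\ge0$, and $U^*(b)\ge U(b;q^\kappa)$ for every $b\ge0$ satisfying (R).*

Thus, under (R), random shuffling is the most damaging order-preserving error with a given constant accuracy.

To bound the effect of the true exposure, define $\Lambda_\beta(t)$ for each candidate $\beta$ by $E\exp\{-\Lambda_\beta(t)e^{\beta X}\}=\bar S(t)$. Let $q^{\kappa,\beta}$ be given by (2), with $q^1$ replaced by
$$
q^{1,\beta}_t(w)=E\big[\exp\{-\Lambda_\beta(t)e^{\beta X}\}\mid W=w\big].
$$
These functions depend only on $\bar S$, $\kappa$, $\beta$ and the law of $(X,W)$. For a binary exposure, that law is a two-by-two table.

**Theorem 3 (Sharp interval under joint error).** *Let $X$ and $W$ be bounded. Suppose that either $W=X$, or $(X,W)$ has a density $p$ with respect to a product measure such that*
$$
p(x,w)p(x',w')\ge p(x,w')p(x',w)\qquad\text{for }x<x',\ w<w'. \tag{3}
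$$
*Given $(X,W)$, let $T$ be finite with hazard $\lambda_0(t)e^{\beta X}$, where $\lambda_0$ is positive and locally integrable. Assume (B2) with order-preserving error. Suppose that $\beta^*>0$ and that (R) holds at $b=\beta^*$.*

*(a) The true coefficient lies in*
$$
I=\big\{\beta\ge0:\ U(\beta^*;q^{\kappa,\beta})\le0\le U(\beta^*;q^{1,\beta})\big\},
$$
*which is a closed, possibly unbounded, interval.*

*(b) If $\kappa$ is constant, every point of $I$ is the true coefficient of a model that satisfies these assumptions, has $J\ge\kappa$, and has the same $\beta^*$, $\bar S$ on $[0,\tau]$, law of $C$ and law of $(X,W)$.*

*(c) Let $\kappa>0$ be constant and $B=\operatorname{Cov}(X,W)/\operatorname{Var}(W)>0$. As $\beta^*\downarrow0$ with the other inputs fixed, the endpoints of $I$ are $\beta^*/B+O(\beta^{*2})$ and $\beta^*/(\kappa B)+O(\beta^{*2})$.*

For a binary exposure, (3) says that its sensitivity and specificity sum to at least one. It also holds for independent additive error with a log-concave density.

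As an illustration, take two equal, correctly recorded arms in the limit of rare events. Under shuffling, the event probabilities are proportional to $\kappa e^{\beta x}+(1-\kappa)(1+e^\beta)/2$. The right endpoint therefore solves $\tanh(\beta/2)=\kappa^{-1}\tanh(\beta^*/2)$. A naive hazard ratio of 1.50 with $\kappa=0.85$ places the true ratio between 1.50 and 1.62.

**Table 1.** Summaries needed from the vendor.

| Purpose | Exposure summary | Outcome summary |
|---|---|---|
| Lower bound on the effect (Theorem 1) | $L$, which is 1 for a binary exposure | None |
| Comparison with the gold-standard fit (Theorem 2a) | None | Agreement of survival curves |
| Two-sided interval (Theorem 3) | Law of $(X,W)$ | $\kappa$ |

## 4 Analytic studies

The exposure is error-free in all three studies, and the calculations are exact.

### 4.1 Study 1: Undetectable Attenuation

Let $T$ be exponential with rate $e^{\beta X}$. Following Hougaard (1986), let $R$ be an independent positive stable variable with $Ee^{-uR}=\exp(-u^\alpha)$, where $0<\alpha<1$. Put $T^*=(T/R)^\alpha$. This error is order-preserving, and
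$$
P(T^*>t\mid X)=\exp(-te^{\alpha\beta X}).
$$
The extracted data have the same law as error-free data with coefficient $\alpha\beta$. Hence (A1)–(A3) alone give no upper bound on $\beta$, and every $\beta\ge\beta^*$ is compatible with these data.

### 4.2 Study 2: Regression Adjustment

Let $X$ take the values $-1,0,1$, with true hazard $e^{\beta X}$ and $\beta\neq0$. Let false events arrive independently at rate $\nu>0$. The extracted hazard is $e^{\beta X}+\nu$, so a Cox model in $(X,X^2)$ fits exactly. Its coefficient on $X^2$ is
$$
\frac12\log\frac{(e^\beta+\nu)(e^{-\beta}+\nu)}{(1+\nu)^2}>0,
$$
although the true coefficient is zero. Coordinatewise attenuation therefore needs some condition on the covariates, such as the one in Corollary 2(b).

### 4.3 Study 3: Landmarks and Dependent Follow-Up

Take two arms with constant hazards $r_0<r_1<\log2$, and let $\tau=3$. Events in $(0,1]$ are recorded two time units late, events in $(1,2]$ are recorded correctly, and later events are missed. For $0<s<1$, the extracted hazard at time $2+s$ is
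$$
\frac{r}{1-e^{-r(1-s)}(1-e^{-r})}.
$$
The logarithm of $e^{-r(1-s)}(1-e^{-r})$ has derivative $(e^r-1)^{-1}-(1-s)$, which is positive for $r<\log2$. So the extracted hazard ratio exceeds $r_1/r_0$ throughout $(2,3)$.

Theorem 1 shows that the full analysis is nevertheless conservative. A landmark analysis starting at time 2 is inflated. The same inflation occurs if patients with events in $(1,2]$ are instead censored at their true event times, which violates (A2).

Follow-up that depends on exposure also breaks the inequality. Give both arms event hazard 1 and dropout hazards $\nu_0<\nu_1$, and let the extractor read each dropout as an event. Then $\beta=0$, but $\beta^*=\log\{(1+\nu_1)/(1+\nu_0)\}>0$.

## 5 Discussion

Under (A1)–(A3), errors in event time and status cannot carry the calibrated Cox coefficient past the truth. If the errors are order-preserving, they cannot reverse its sign either. Under the conditions of Theorem 3, one more number from the vendor gives an interval that cannot be narrowed using the same inputs. We suggest that vendors of extracted endpoints report $J(t)$ alongside their survival curve comparisons and covariate calibration summaries.

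**Limitations.** The exposure must affect the extracted outcome only through the true event time. This fails if treated patients are monitored more closely, or if the extractor infers progression from a drug name. The independence of follow-up cannot be dropped, as Section 4.3 shows. Corollary 2(a) does not address residual confounding from a mismeasured confounder.

Corollary 1 is a pointwise asymptotic statement. Theorem 3 concerns population quantities, and we have not developed inference for its endpoints. Its sharpness is relative to the listed inputs, and the full distribution of the extracted data may carry more information. Finally, if the extractor finds more events than really occur, computing $J(t)$ near $\tau$ requires gold-standard follow-up beyond $\tau$.

## Appendix A. Proof of Theorem 1 and its corollaries

**The naive limit.** Under (A1)–(A2), or under (B1)–(B2), the laws of $(Y^*,\Delta^*)$ given $W=w$ have the same null sets for all $w$. The law of $W$ among events, and its law in each risk set, are therefore equivalent to its marginal law. Hence $-dU^*/db$, an average of tilted risk-set variances, is positive. As $b\to\pm\infty$, the ratio $s_1/s_0$ tends monotonically to the essential supremum or infimum of $W$. So $U^*$ has exactly one zero.

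For each $b$, the empirical versions of $s_0$ and $s_1$ converge uniformly in $t$ by the Glivenko–Cantelli theorem, and $s_0(b,t)\ge s_0(b,\tau)>0$. The empirical score thus converges to $U^*(b)$. It is monotone in $b$, so $\hat\beta^*\to\beta^*$ almost surely.

We need two lemmas.

**Lemma 1.** *Let $P_0$ and $P_1$ be laws on $(0,\infty]$ with locally integrable hazards satisfying $\lambda_0\le\lambda_1\le\theta\lambda_0$, where $\theta\ge1$. Then $P_1(A)\ge P_0(A)^\theta$ for every Borel set $A$.*

*Proof.* Let $S_0,S_1$ be the survival functions, $k=\mathbf 1_A$, and $p(t)=P_0(T\in A\mid T>t)$. Then $p$ is locally absolutely continuous, with $p'=\lambda_0(p-k)$. Put
$$
D(t)=P_1(T\in A,\ T>t)-S_1(t)p(t)^\theta .
$$
Almost everywhere,
$$
-D'/S_1=\lambda_1(k-p^\theta)-\theta\lambda_0p^{\theta-1}(k-p).
$$
Where $k=0$, the right side is $p^\theta(\theta\lambda_0-\lambda_1)\ge0$. Where $k=1$, it is nonnegative because $\lambda_1\ge\lambda_0$ and $1-p^\theta\ge\theta p^{\theta-1}(1-p)$. So $D$ is nonincreasing.

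Also $D(t)\to0$ as $t\to\infty$. This is clear if $S_1(t)\to0$. Otherwise both laws have an atom at infinity, and both conditional probabilities of $A$ tend to $k(\infty)\in\{0,1\}$. Therefore $D(0)\ge0$. ∎

Let $\eta$ be a nondegenerate random variable with all exponential moments finite. Call a function $q$ on its range *admissible* if $q(y)=\exp\{-a(y)e^y\}$ for a nonincreasing $a$ with values in $[0,\infty]$.

**Lemma 2.** *Let $\psi$ have at most exponential growth, and suppose $\psi(y)$ has the sign of $y-y_0$ for some $y_0$. Suppose also that $E[e^\eta\exp(-se^\eta)\psi(\eta)]=0$ for some $s\ge0$. Then every admissible $q$ satisfies*
$$
E[q(\eta)\psi(\eta)]\ge E[\exp(-se^\eta)\psi(\eta)],
$$
*with equality only if $q(\eta)=\exp(-se^\eta)$ almost surely.*

*Proof.* Choose $a_0\in[0,\infty]$ with $a(y)\ge a_0$ for $y\le y_0$ and $a(y)\le a_0$ for $y\ge y_0$. Then
$$
\{q(y)-\exp(-a_0e^y)\}\psi(y)\ge0\quad\text{for all }y.
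$$
Thus $E[q\psi]\ge m(a_0)$, where $m(u)=E[\exp(-ue^\eta)\psi(\eta)]$. By the hypothesis on $\psi$,
$$
m'(u)=-E\Big[e^\eta\exp(-se^\eta)\big\{\exp(-(u-s)e^\eta)-\exp(-(u-s)e^{y_0})\big\}\psi(\eta)\Big].
$$
This is negative for $u<s$ and positive for $u>s$. So $s$ is the unique minimizer of $m$ on $[0,\infty]$. Equality forces $a_0=s$, and then $q(\eta)=\exp(-se^\eta)$ almost surely. ∎

**Proof of Theorem 1.** If $\beta=0$, the extracted outcome is independent of $W$ and $\beta^*=0$. Otherwise put $\eta=L\beta W$ and $\mathcal U=L\beta\,U^*(L\beta)$. Part (a) is the claim that $\mathcal U\le0$.

*Step 1: Every outcome probability is admissible.* Fix $\xi$ and a Borel set $A$, which may depend on $\xi$. Let $\pi(x)=P(T\in A\mid X=x,\xi)$, and let $Q_u(w)$ be the conditional $u$-quantile in (A3). For $w<w'$, put $\theta=e^{L\beta(w'-w)}$.

Since $0\le Q_u(w')-Q_u(w)\le L(w'-w)$, assumption (A1) and Lemma 1 give $\pi(Q_u(w'))\ge\pi(Q_u(w))^\theta$. Integrating over $u$ and applying Jensen's inequality yields
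$$
P(T\in A\mid W=w',\xi)\ge P(T\in A\mid W=w,\xi)^\theta .
$$
This says that $y\mapsto P(T\in A\mid\eta=y,\xi)$ is admissible.

*Step 2: Change to the fitted time scale.* Let $F_1(t)=P(Y^*\le t,\Delta^*=1)$, and define
$$
H(t)=\int_{(0,t]}\frac{dF_1(u)}{E[e^\eta\mathbf 1(Y^*\ge u)]},\qquad V=H(Y^*),\qquad c=H(C).
$$
The function $H$ is nonrandom and bounded. By Fubini's theorem,
$$
\mathcal U=E[\eta(\Delta^*-e^\eta V)]. \tag{4}
$$
For any continuous nonincreasing $g$, Fubini's theorem also gives
$$
E[\Delta^*g(V)]=E\Big[e^\eta\int_{(0,Y^*]}g(H(t))\,dH(t)\Big]\le E\Big[e^\eta\int_0^Vg(s)\,ds\Big]. \tag{5}
$$
For the inequality, substitute $t=H^{-1}(s)$ and use $H(H^{-1}(s))\ge s$. This step accounts for ties. Combining (4) and (5),
$$
\mathcal U\le E\Psi,\qquad \Psi=\Delta^*\{\eta-g(V)\}-e^\eta\int_0^V\{\eta-g(s)\}\,ds. \tag{6}
$$

*Step 3: Choose $g$.* Let $E_s$ denote expectation under the law of $\eta$ tilted by $e^\eta\exp(-se^\eta)$, and take $g(s)=E_s\eta$. This is the risk-set mean in an error-free Cox model with unit baseline hazard. It is continuously differentiable, with
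$$
g'(s)=-\operatorname{Cov}_s(\eta,e^\eta)<0 .
$$
Define
$$
\psi_s(y)=g'(s)+e^y\{y-g(s)\},\qquad \varphi_s(y)=y-g(s).
$$
Both functions have $E_s$-mean zero. The function $\psi_s$ is negative for $y\le g(s)$ and increases strictly to infinity thereafter. So both satisfy the hypotheses of Lemma 2 at $s$.

*Step 4: Write the bound as a linear functional.* Let $V^*=H(T^*)$ if $T^*\le C$, and $V^*=\infty$ otherwise. Then $V=\min(V^*,c)$ and $\Delta^*=\mathbf 1(V^*\le c)$. Checking the cases $V^*\le c$ and $V^*>c$ shows that
$$
\Psi=\varphi_0(\eta)-\int_0^c\mathbf 1(V^*>s)\psi_s(\eta)\,ds-\mathbf 1(V^*>c)\varphi_c(\eta).
$$
Write $e_s(y)=\exp(-se^y)$. Since $\partial_s(e_s\varphi_s)=-e_s\psi_s$, we have
$$
\varphi_0=\int_0^ce_s\psi_s\,ds+e_c\varphi_c .
$$
Now condition on $\xi$. By (A2), this fixes $c$ and leaves the law of $\eta$ unchanged. With $q_s(y)=P(V^*>s\mid\eta=y,\xi)$, the last two displays give
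$$
E[\Psi\mid\xi]=-\int_0^cE_\eta\big[(q_s-e_s)\psi_s\big]\,ds-E_\eta\big[(q_c-e_c)\varphi_c\big], \tag{7}
$$
where $E_\eta$ integrates over the marginal law of $\eta$.

Given $\xi$, the event $\{V^*>s\}$ has the form $\{T\in A\}$, so $q_s$ is admissible by Step 1. By Lemma 2, every expectation on the right of (7) is nonnegative. Hence $\mathcal U\le E\Psi\le0$, which proves (a).

*Step 5: The sign.* Let $H_0(t)=\int_{(0,t]}dF_1(u)/P(Y^*\ge u)$ and $M=\Delta^*-H_0(Y^*)$. Then $EM=0$ and $U^*(0)=E[WM]$.

Given $\xi$, the exposure $X$ is stochastically nondecreasing in $W$, and $T$ is stochastically nonincreasing in $X$. Also, $T^*$ is nondecreasing in $T$, and $M$ is nonincreasing in $T^*$. Since $\xi$ is independent of $W$, it follows that $E[M\mid W]$ is nondecreasing. Thus $U^*(0)\ge0$, which proves (b).

*Step 6: Equality.* Suppose $\mathcal U=0$. Then (7) vanishes for almost every $\xi$. By the equality case of Lemma 2 and right-continuity in $s$, almost surely
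$$
P(V^*>s\mid\eta,\xi)=\exp(-se^\eta)\quad\text{for all }s\le c.
$$
A jump of $H$ would make $V^*$ avoid an open subinterval of $[0,H(\tau)]$. That contradicts the display on the event $\{C=\tau\}$, which has positive probability. So $H$ is continuous. For $t\le C$,
$$
\{V^*>H(t)\}\subseteq\{T^*>t\}\subseteq\{V^*\ge H(t)\},
$$
which gives the formula in (c).

Conversely, under that formula the extracted counting process has a Cox compensator with coefficient $L\beta$. Its score at $L\beta$ therefore has mean zero. ∎

**Proof of Corollary 1.** If $\beta^*<L\beta$, then $P(\hat\beta^*\le L\beta)\to1$, and the coverage tends to one.

If $\beta^*=L\beta$, Theorem 1(c) shows that on the time scale $H$ the extracted data follow a Cox model with unit baseline hazard and independent censoring. This time change almost surely leaves the partial likelihood unchanged. The horizon is finite, the last risk set has positive probability, the information is positive, and $W$ has exponential moments. Under these conditions $(\hat\beta^*-L\beta)/\hat\sigma$ is asymptotically standard normal (Andersen and Gill, 1982). ∎

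**Proof of Corollary 2.** (a) The stratified score at $L\beta$ is an average of within-stratum scores. Each is nonpositive by Theorem 1.

Weighting by $\omega(W,Z)$ leaves all conditional laws given $(W,Z)$ unchanged. Under the weighted law, $W$ is independent of $Z$ and conditionally independent of $\xi$ given $Z$. It is therefore independent of $\xi$, and Theorem 1 applies to that law.

(b) Put $\eta=\boldsymbol\gamma^\top\mathbf W$. The hazard is $e^\eta$ times a function of $(t,\xi)$. Theorem 1 applies to the error-free exposure $\eta$ with coefficient 1. So the univariate score $U_\eta$ satisfies
$$
\boldsymbol\gamma^\top\mathbf U^*(\boldsymbol\gamma)=U_\eta(1)\le0 .
$$
Its zero $c$ is at most 1, and is nonnegative for order-preserving error.

The extracted outcome is independent of $\mathbf W$ given $\eta$. If $E[\mathbf W\mid\eta]=\mathbf u+\mathbf v\eta$, conditioning on $\eta$ in each term of the score gives $\mathbf U^*(c\boldsymbol\gamma)=\mathbf v\,U_\eta(c)=\mathbf 0$. The risk-set covariance matrices are nonsingular, by the equivalence of laws noted at the start of this appendix. The zero is therefore unique, and $\boldsymbol\beta^*=c\,\mathbf B^\top\boldsymbol\beta$. ∎

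## Appendix B. Proof of Theorem 2

We use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance. Times with $\bar S(t)=1$ can be ignored, since all the functions being compared then equal 1.

**Lemma 3.** *Let $q$ and $\tilde q$ be families as in (1). Suppose that each $\tilde q_t$ is nonincreasing, and that $E[\psi(W)q_t(W)]\le E[\psi(W)\tilde q_t(W)]$ for every $t$ and every bounded nondecreasing $\psi$. If $b\ge0$ satisfies (R), then $U(b;q)\ge U(b;\tilde q)$.*

*Proof.* Taking $\psi(w)=w$ orders the first terms in (1).

For the second terms, let $c=\bar w(b;\tilde q_t)$ and $\psi(w)=e^{bw}(w-c)$. If $W$ is binary, $\psi$ is nonpositive at the lower value and nonnegative at the upper value. Otherwise, Chebyshev's inequality gives $c\le E[We^{bW}]/E[e^{bW}]$, so (R) implies
$$
\psi'(w)=e^{bw}\{1+b(w-c)\}\ge0\quad\text{for }w\ge\operatorname{ess\,inf}W .
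$$
In both cases $\psi$ is nondecreasing on the support of $W$. Hence $E[\psi q_t]\le E[\psi\tilde q_t]=0$, which means that $\bar w(b;q_t)\le c$. ∎

**Proof of Theorem 2.** Fix $t$ and put $k(s)=P(T^*>t\mid T=s)$. By (B2),
$$
q_t^*(w)=\int k(s)f(s\mid w)\,ds,\qquad Ek(T)=\bar S(t).
$$

*Step 1: The true risk set has the smallest tilted mean.* Let $b\ge0$ and $c=\bar w(b;q^1_t)$. Define
$$
\chi(w)=e^{bw}(w-c)-\delta,
$$
where $\delta$ is chosen so that $E[\chi(W)f(t'\mid W)]=0$.

By (B1), the ratio $q^1_t(w)/f(t'\mid w)$ is nonincreasing in $w$. Chebyshev's inequality gives $c\le\bar w(b;f(t'\mid\cdot))$, and hence $\delta\ge0$. It follows that $\chi$ changes sign exactly once, from negative to positive, at some point $w_0$.

Let $h(s)=E[\chi(W)f(s\mid W)]$. For any constant $\rho$,
$$
h(s)=E\left[\chi(W)f(t'\mid W)\left\{\frac{f(s\mid W)}{f(t'\mid W)}-\rho\right\}\right].
$$
The ratio is nondecreasing in $W$ for $s<t'$ and nonincreasing for $s>t'$. Choose $\rho$ to separate its values on the two sides of $w_0$. This shows that $h(s)\ge0$ for $s<t'$ and $h(s)\le0$ for $s>t'$. Since $0\le k\le1$,
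$$
E[\chi(W)\{q^*_t(W)-q^1_t(W)\}]=\int\{k(s)-\mathbf 1(s>t')\}h(s)\,ds\ge0 .
$$
The functions $q_t^*$ and $q^1_t$ have the same mean, so $\delta$ cancels. By the definition of $c$, what remains is $E[e^{bW}(W-c)q_t^*(W)]\ge0$. That is,
$$
\bar w(b;q_t^*)\ge\bar w(b;q^1_t). \tag{8}
$$

*Step 2: Part (a).* Inequality (8) orders the second terms in (1), and its case $b=0$ orders the first terms. Hence $U^*(b)\le U(b;q^1)$.

If the survival curves agree, $U(\cdot\,;q^1)$ is the score for the true outcomes. By (B1),
$$
U(0;q^1)=\int_0^\tau\{E[W\mid T=t]-E[W\mid T>t]\}\,G(t)\,dF(t)\ge0 .
$$
Its zero $\beta^\circ$ is therefore nonnegative. Then $U^*(\beta^\circ)\le0$, so $\beta^*\le\beta^\circ$.

*Step 3: Part (b).* Let $\psi$ be bounded and nondecreasing. By (B1), $\phi(s)=E[\psi(W)\mid T=s]$ is nonincreasing, while $k$ is nondecreasing. Put $A=\mathbf 1(T>t')$. The definition of $J$ gives
$$
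E[k(T)\mid A]=\bar S(t)+J(t)\{A-\bar S(t)\}.
$$
Apply Chebyshev's inequality conditionally on $A$, and then use $\operatorname{Cov}(A,\phi(T))\le0$:
$$
\begin{aligned}
E[\psi q_t^*]=E[k(T)\phi(T)]
&\le\bar S(t)E\phi(T)+J(t)\operatorname{Cov}(A,\phi(T))\\
&\le\bar S(t)E\phi(T)+\kappa(t)\operatorname{Cov}(A,\phi(T))=E[\psi q_t^\kappa].
\end{aligned}
$$
Each $q_t^\kappa$ is nonincreasing, so Lemma 3 gives $U^*(b)\ge U(b;q^\kappa)$. Taking $b=0$ and $\kappa\equiv0$ gives $U^*(0)\ge0$. ∎

## Appendix C. Proof of Theorem 3

Condition (3) is total positivity of order two. We use two standard consequences (Karlin, 1968). Mixing a monotone likelihood ratio family over such a kernel preserves its ordering. Also, $E[\psi(W)\mid X]$ is nondecreasing whenever $\psi$ is. Both facts are trivial when $W=X$.

*Step 1: Coverage.* If the true $\beta$ is nonnegative, the first fact gives (B1). If it were nonpositive, Theorem 2(b) applied to $-W$ would give $\beta^*\le0$. So $\beta>0$.

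At the true value, $\Lambda_\beta(t)=\int_0^{t'}\lambda_0$, and hence $q^{1,\beta}=q^1$. Theorem 2 at $b=\beta^*$ now shows that $\beta\in I$.

*Step 2: $I$ is an interval.* Let $0\le\beta_1<\beta_2$. The function
$$
d(x)=\exp\{-\Lambda_{\beta_2}(t)e^{\beta_2x}\}-\exp\{-\Lambda_{\beta_1}(t)e^{\beta_1x}\}
$$
has $Ed(X)=0$ and changes sign at most once, from positive to negative. For nondecreasing $\psi$, the second fact therefore gives
$$
E\big[\psi(W)\{q_t^{\kappa,\beta_2}(W)-q_t^{\kappa,\beta_1}(W)\}\big]=\kappa(t)\,E\big[E\{\psi(W)\mid X\}\,d(X)\big]\le0 .
$$
Each $q_t^{\kappa,\beta_1}$ is nonincreasing, by the first fact. By Lemma 3, $U(\beta^*;q^{\kappa,\beta})$ is nondecreasing in $\beta\ge0$. It is also continuous, by dominated convergence. The same holds with $\kappa\equiv1$, so $I$ is a closed interval. This proves (a).

*Step 3: Sharpness.* Let $\kappa$ be constant and $\beta\in I$. The map $\kappa'\mapsto U(\beta^*;q^{\kappa',\beta})$ is continuous. It is nonpositive at $\kappa$ and nonnegative at 1, so it vanishes at some $\kappa'\in[\kappa,1]$.

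Draw $(X,W)$ and $C$ independently from their given laws. Draw $T$ with hazard $e^{\beta X}$, and let $F_\beta$ be its marginal distribution function. Independently of these variables, with probability $\kappa'$ set $\tilde T=T$, and otherwise draw $\tilde T$ afresh from $F_\beta$. Put $T^*=F^{-1}(F_\beta(\tilde T))$, using the generalized inverse.

Then $\{T^*>t\}=\{\tilde T>t'\}$. The error is order-preserving and satisfies (B2), with survival curve $\bar S$ and $J\equiv\kappa'$. Moreover $q^*=q^{\kappa',\beta}$, so the naive limit is $\beta^*$. This proves (b).

*Step 4: Small effects.* Center $X$ and $W$, which changes neither the score nor $I$, and put $\bar\Lambda=-\log\bar S$. The variables are bounded and $\bar S(\tau)>0$, so $U(b;q^{\kappa,\beta})$ is smooth in $(b,\beta)$ near the origin. Uniformly in $t$ and $w$,
$$
q_t^{\kappa,\beta}(w)=\bar S(t)\{1-\kappa\beta\bar\Lambda(t)E[X\mid W=w]\}+O(\beta^2).
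$$
Substitute this into (1), and use the identity $\bar S(c)\bar\Lambda(c)+\int_0^c\bar\Lambda\,dF=F(c)$. The result is
$$
U(b;q^{\kappa,\beta})=P(\Delta^*=1)\operatorname{Var}(W)\,(\kappa B\beta-b)+O(b^2+\beta^2).
$$
By the implicit function theorem, there is a zero at $\beta=b/(\kappa B)+O(b^2)$, and the derivative in $\beta$ is positive there. Condition (R) holds for small $b$, so Step 2 shows that this is the only zero in $[0,\infty)$. Taking $b=\beta^*$, first with accuracy 1 and then with accuracy $\kappa$, gives the two endpoints in (c). ∎
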